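\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\vX}{{\bf X}}
\newcommand{\vB}{{\bf B}}
\newcommand{\hb}{\hat\beta}
\newcommand{\hS}{\hat S}
\newcommand{\hk}{\hat k}
\newcommand{\cF}{{\cal F}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cC}{{\cal C}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Backward Elimination, False Discoveries\\ and Minimax Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Consider $n$ observations on a response and $d<n$ covariates that are jointly Gaussian. Backward elimination deletes the least significant covariate, refits, and stops when all remaining covariates pass a threshold. We show that, with an explicit inflation of the Benjamini--Hochberg thresholds, it controls the false discovery rate in finite samples, whatever the regression coefficients. For correlated covariates this guarantee concerns a predictive notion of false discovery. For independent covariates and $d/n\to\kappa<1$, the same procedure attains the exact minimax constant, in probability, for every $\ell^r$ loss with $0<r\le 2$ over a range of sparsity classes. It uses neither the noise level nor the sparsity. This extends the adaptivity theorem of Abramovich, Benjamini, Donoho and Johnstone beyond orthogonal designs. Without inflation, the Benjamini--Yekutieli thresholds are asymptotically valid, and so are the Benjamini--Hochberg thresholds under sparsity and at small enough levels. The latter break down at every level above $2(1-\Phi(2))\approx0.0455$ when $\kappa$ is near one: on pure noise, nearly all covariates are then retained. The proofs rest on an exact distributional property of the coefficients that survive elimination.

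\vspace{.4cm}

\noindent\textbf{Keywords:} Backward elimination; false discovery rate; adaptive minimaxity; variable selection; Gaussian design; Freedman's paradox.

\section{Introduction}

For a response $Y$ and covariates $X_1,\ldots,X_d$, one of the oldest ways of turning significance tests into a variable selection method is backward elimination. All covariates are fitted, the least significant one is deleted, and the model is refitted until every remaining covariate is significant. The p-values met along the way are not valid, because each model was chosen with the data used to test it. Freedman (1983) showed how misleading even one round of deletion and refitting can be when $d$ is comparable to the sample size $n$.

For orthogonal designs with known variance, refitting changes nothing. Backward elimination with the thresholds of Benjamini and Hochberg (1995) is then their step-up procedure, and controls the false discovery rate (FDR). Abramovich, Benjamini, Donoho and Johnstone (2006) proved that the resulting estimator is also asymptotically minimax, with the exact constant, simultaneously over many sparsity classes and losses. For non-orthogonal designs, Bunea, Wegkamp and Auguste (2006) apply the method of Benjamini and Yekutieli (2001) once, to the p-values of the full model. Benjamini and Gavrilov (2009) use FDR thresholds in forward selection and assess the outcome by simulation.

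Zambom and Akritas (2012) proposed combining the Benjamini--Yekutieli method with backward elimination, both for a nonparametric test of their own and for the least squares $t$ tests. In their linear simulation with independent Gaussian covariates, the least squares version missed on average 0.001 of the five relevant covariates, against 1.02 for a single application of the method. It also did at least as well as the LASSO, the adaptive LASSO and SCAD. They gave no theory for the elimination. The deterministic recovery guarantees of Couvreur and Bresler (2000) and Ament and Gomes (2021) do not explain such results. They require the whole noise vector to be small, and the explicit condition in the second paper needs coefficients of the order of $\sqrt n$ standard errors.

This paper has two objectives. The first is to find out whether least squares backward elimination controls the FDR. We prove that it does in finite samples after a deterministic correction of the thresholds, and we give conditions under which the uncorrected thresholds succeed and fail. Other methods with finite sample FDR control in regression are known, notably knockoffs (Barber and Cand\`es, 2015) and conditional calibration (Fithian and Lei, 2022), but we know of no published guarantee of this kind for backward elimination. The second objective is to find out whether the minimaxity theorem of Abramovich et al.\ (2006) survives the loss of orthogonality. We prove that it does for independent Gaussian covariates with $d/n\to\kappa<1$, where the sample covariance matrix has eigenvalues spread between $(1-\sqrt\kappa)^2$ and $(1+\sqrt\kappa)^2$.

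The difficulty is that the procedure makes of the order of $d$ dependent, data driven choices. We get around it with one observation. If a covariate is never deleted, then all the choices were made from the data projected orthogonally to that covariate. The part of the data that was projected away is still Gaussian, and it determines the error of that covariate's coefficient. This is related to the leave-one-out proofs of FDR control (see Benjamini and Yekutieli, 2001) and to the leave-one-predictor-out method of El Karoui, Bean, Bickel, Lim and Yu (2013). Here the covariate is kept in the model, and the representation is exact, so no stability of the algorithm is needed.

Section \ref{sec:fdr} describes the procedure and gives the results on false discoveries. Section \ref{sec:minimax} gives the minimax theorem, an extension to nonlinear heteroscedastic models, and the limitations of the results. All proofs are in the Appendix.

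\section{False Discoveries of Backward Elimination}\label{sec:fdr}

\subsection{The Procedure and the Error Rate}

The data are $n$ iid observations from the model
\begin{equation}\label{model}
Y=\beta'\vX+\sigma\epsilon,\qquad \vX\sim N(0,\Sigma),\quad \epsilon\sim N(0,1),
\end{equation}
where $\vX$ has dimension $d<n$ and is independent of $\epsilon$. The vector $\beta$, the scale $\sigma>0$ and the nonsingular matrix $\Sigma$ are unknown. For $S\subset\{1,\ldots,d\}$, let $\hb^S$ be the least squares estimator in model $S$, extended by zeros, and let $t_j^S$, $j\in S$, be the usual $t$ statistics of that fit. Given critical values $c_1,\ldots,c_d\in[0,\infty]$, the procedure is as follows.
\begin{enumerate}
\item Set $S_d=\{1,\ldots,d\}$.
\item For $k=d,\ldots,1$, compute $T_k=\min_{j\in S_k}|t_j^{S_k}|$ and form $S_{k-1}$ by deleting the minimizer.
\item Let $\hk$ be the largest $k$ with $T_k\ge c_k$, or zero if there is none. Report $\hS=S_{\hk}$ and $\hb=\hb^{\hS}$.
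\end{enumerate}

Throughout, $Z$ is standard normal, $p(z)=P(|Z|\ge z)$, $H_d=\sum_{l=1}^d l^{-1}$, and the level $\alpha\in(0,1)$ is fixed. With $t_{n-k}$ a Student variable, the Benjamini--Hochberg, Benjamini--Yekutieli and corrected rules are defined by
\begin{align*}
\mbox{BH:}&\quad P(|t_{n-k}|\ge c_k)=\frac{\alpha k}{d},\\
\mbox{BY:}&\quad P(|t_{n-k}|\ge c_k)=\frac{\alpha k}{dH_d},\\
\mbox{CBH:}&\quad c_k=\frac{\sqrt{n-k}}{\ell_k}\;p^{-1}\Big(\frac{\alpha k}{d+1}\Big),
\end{align*}
where
\begin{equation}\label{ell}
\ell_k=\max\Big\{\sqrt n-\sqrt{k+1}-\sqrt{2\log N_k},\ \frac{n-k}{e\sqrt n}N_k^{-1/(n-k)}\Big\},\quad
N_k=\frac{(d+1)k(k+1)}{\alpha}\binom dk .
\end{equation}
The correction factor $\sqrt{n-k}/\ell_k$ is at least one, and tends to one when $k/d\to0$.

To define false discoveries, hold $\hb$ fixed and set, for a new observation $(Y,\vX)$,
\[
b_j=\Cov\Big(X_j,\ Y-\sum_{i\ne j}\hb_iX_i\Big)\Big/\Var(X_j).
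\]
This is the best coefficient for $X_j$ given the rest of the fitted equation. We call $j\in\hS$ a {\it false discovery} if $\hb_jb_j\le0$, that is, if adding any positive multiple of $\hb_jX_j$ to the rest of the equation makes prediction worse. Let $\FDP$ be the number of false discoveries divided by $\max(\hk,1)$, and let $\FDR=E(\FDP)$. If $X_j$ is independent of the other covariates, then $b_j=\beta_j$. Thus, for independent covariates, false discoveries are the usual ones together with errors of sign, and our upper bounds apply to the usual FDR.

For arbitrary $\Sigma$ some change in the usual definition is unavoidable. Take $d=2$, finite critical values and $B$ large, and let the correlation of the two standardized covariates tend to one. The parameters $(B,0)$ and $(0,B)$ become indistinguishable, while $\hS$ is nonempty with probability near one. The usual FDR is then close to $1/2$. A different definition of false selection relative to the fitted model is studied by G'Sell, Hastie and Tibshirani (2013).

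\subsection{Finite sample results}

\begin{thm}\label{thm:finite}
Under (\ref{model}), for all $\beta,\sigma,\Sigma$, all critical values and all $1\le k^*\le d$,
\begin{equation}\label{master}
E\big[\FDP\; I(\hk\le k^*)\big]\le\frac{\alpha}{d+1}+\max_{1\le k\le k^*}\frac dk\;p\Big(\frac{c_k\ell_k}{\sqrt{n-k}}\Big).
\end{equation}
In particular, the CBH rule has $\FDR\le\alpha$ for every $d<n$.
\end{thm}

No sparsity or signal strength is assumed. The next theorem describes the joint behavior of the surviving coefficients when $\Sigma=I$. Define the self-normalized errors
\[
\zeta_j^S=\frac{\sqrt n\,(\hb_j^S-\beta_j)}{(\sigma^2+\|\hb^S-\beta\|^2)^{1/2}},\qquad \zeta_j=\zeta_j^{\hS}.
\]

\begin{thm}\label{thm:dom}
Let $\Sigma=I$, and let $U$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^{n+1}$. For all $\beta$, $\sigma$ and critical values, every nonempty $A\subset\{1,\ldots,d\}$ and every measurable $f\ge0$,
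\begin{equation}\label{dom1}
E\big[I(A\subset\hS)\,f(\zeta_A)\big]\le Ef(U_A).
\end{equation}
Moreover, for every nonnegative nondecreasing function $f$ on $[0,\infty)$,
\begin{equation}\label{dom2}
E\exp\Big\{\sum_{j\in\hS}f(|\zeta_j|)\Big\}\le\big[E\exp f(|U_1|)\big]^d .
\end{equation}
\end{thm}

Equality holds in (\ref{dom1}) when nothing is deleted. Thus, on this scale, elimination can only remove mass from the distribution of the errors, however many steps it takes.

\subsection{Asymptotic results}

All limits are taken with
\begin{equation}\label{regime}
d\to\infty,\qquad d/n\to\kappa\in[0,1).
\end{equation}
The parameters may vary with $n$, and we write $\theta=\sqrt n\,\beta/\sigma$.

\subsubsection{When the uncorrected rules are valid}

For $0<\rho\le1$, let $\psi(\rho)=E[Z^2I(|Z|\ge p^{-1}(\rho))]$, with $\psi(0)=0$, and set
\[
\iota_\kappa(\rho)=\frac{1-\kappa\rho}{\max\{1-\kappa\psi(\rho),\ e^{-2}(1-\kappa\rho)^2\}},\qquad
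\alpha_*(\kappa)=\inf_{0<\rho\le1}\frac{p\big(\iota_\kappa(\rho)\,p^{-1}(\rho)\big)}{\rho}.
\]
Under sparsity, $\iota_\kappa(\rho)$ bounds the factor by which selection has inflated the $t$ statistics when a fraction $\rho$ of the covariates remains.

\begin{thm}\label{thm:valid}
Assume (\ref{model}) and (\ref{regime}).
\begin{enumerate}
\item ({\bf BY rule}) $\FDR\to0$ uniformly in $\beta$, $\sigma$ and $\Sigma$.
\item ({\bf BH rule}) If $\Sigma=I$, $\alpha<\alpha_*(\kappa)$ and
\begin{equation}\label{sparse}
\sum_{j=1}^d\min(\theta_j^2,1)=o(d),
\end{equation}
then $\limsup\FDR\le\alpha$. Moreover, $\inf_{0\le\kappa<1}\alpha_*(\kappa)>0$.
\end{enumerate}
\end{thm}

Condition (\ref{sparse}) holds whenever $\beta$ has $o(d)$ nonzero coordinates, of any sizes. Numerically, $\alpha_*(\kappa)$ is about $0.43$, $0.16$ and $0.07$ at $\kappa=0.5$, $0.75$ and $0.85$.

\subsubsection{When they are not}

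The restriction on $\alpha$ in Theorem \ref{thm:valid} cannot be removed. It is also essential that $d$ in the thresholds be the original number of covariates. In the description of Zambom and Akritas (2012) it is natural to read $d$ as the number of covariates that remain. The procedure then stops as soon as the largest p-value is at most $\alpha/H_k$. We call this the {\it resetting rule}.

\begin{thm}\label{thm:fail}
Assume (\ref{model}) and (\ref{regime}), with $\Sigma=I$ and $\beta=0$.
\begin{enumerate}
\item ({\bf Nearly saturated models}) For every $c\in(0,2)$ there are $L,\gamma_0>0$ such that, if $\gamma=1-\kappa\le\gamma_0$, then
\[
P\big(T_k>c\ \mbox{ for some }k\ge(1-L\sqrt\gamma)\,n\big)\to1 .
\]
Consequently, if $\alpha>p(2)\approx0.0455$ and $\kappa$ is close enough to one, the BH rule has $\FDR\to1$. With probability tending to one it retains at least $(1-L\sqrt\gamma)n$ covariates, where $L$ depends only on $\alpha$.
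\item ({\bf Resetting rule}) For every $\alpha$ and $\kappa$, the resetting rule has $\FDR\to1$.
\end{enumerate}
\end{thm}

Part 1 also applies to the textbook procedure, which stops when all p-values are below 0.05. Run on pure noise with $\kappa$ near one, it returns almost all the covariates, each of them significant at the 5\% level. The constant 2 arises because, early in the run, the residual sum of squares grows at least like the fourth power of the residual degrees of freedom, and $T_k^2$ is essentially the logarithmic derivative of the one with respect to the other.

\section{From Error Control to Minimax Estimation}\label{sec:minimax}

\subsection{Brief literature review}

The closest result to that of Abramovich et al.\ (2006) for a non-orthogonal design is due to Su and Cand\`es (2016). They point out that it is unclear how to extend FDR thresholding to linear models in a computationally tractable way, and they study the convex method SLOPE. For independent Gaussian covariates and $\beta$ with at most $s$ nonzero coordinates, they show that SLOPE attains, in probability, the minimax squared error $2\sigma^2s\log(d/s)/n$. Their theorem allows $d>n$. It assumes $s/d\to0$ and $s\log d=o(n)$, and the weights of SLOPE depend on $\sigma$. They obtain FDR control when all nonzero coefficients are large; see also Kos and Bogdan (2020). Song and Cheng (2018) study how few false discoveries a rate minimax estimator can make.

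\subsection{The minimax theorem}

For an integer $1\le s<d$ and $0<r\le2$, let $\lambda=\{2\log(d/s)\}^{1/2}$ and define
\begin{align*}
\Theta_r(s)&=\Big\{\theta:\ \sum_j\min(|\theta_j|,\lambda)^r\le s\lambda^r\Big\},\\
\Theta_*(s)&=\Big\{\theta:\ \#\{j:\theta_j\ne0\}\le s,\ \max_j|\theta_j|\le\lambda\Big\}.
\end{align*}
The class of all $s$-sparse vectors lies between $\Theta_*(s)$ and $\Theta_r(s)$. So does each ball $\{\sum_j|\theta_j|^q\le s\lambda^q\}$ with $0<q\le r$. Write $\hat\theta=\sqrt n\,\hb/\sigma$.

\begin{thm}\label{thm:minimax}
Assume (\ref{model}) and (\ref{regime}), with $\Sigma=I$. Let $s\to\infty$ and $s/d\to0$, and fix $0<r\le2$ and $\eta>0$.
\begin{enumerate}
\item ({\bf Upper bound}) Let $\alpha\le1/2$. For the CBH rule,
\[
\sup_{\sigma>0}\ \sup_{\theta\in\Theta_r(s)}P\Big(\sum_j|\hat\theta_j-\theta_j|^r>(1+\eta)s\lambda^r\Big)\to0 .
\]
The same holds for the BH rule if $\alpha<\alpha_*(\kappa)$, and for the BY rule if $\log\log d=o(\lambda^2)$.
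\item ({\bf Lower bound}) Even if $\sigma$ is known,
\[
\inf_{\tilde\theta}\ \sup_{\theta\in\Theta_*(s)}P\Big(\sum_j|\tilde\theta_j-\theta_j|^r>(1-\eta)s\lambda^r\Big)\to1,
\]
where the infimum is over all estimators.
\end{enumerate}
\end{thm}

The procedure does not depend on $\sigma$, $s$, $r$ or $q$, and needs at most $d$ least squares fits. By Theorems \ref{thm:finite} and \ref{thm:minimax}, one rule has both finite sample FDR control for every $\beta$ and the exact minimax constant over all these classes. The condition $\alpha\le1/2$, and the balancing of false against true discoveries that leads to it, are those of Abramovich et al.\ (2006). For $r=2$ and $s$-sparse vectors, the lower bound corresponds to Theorem 1.3 of Su and Cand\`es (2016).

\medskip
\noindent{\bf Remark.} The refitting is needed. Let $s$ coordinates of $\theta$ equal $(1-\eta)\lambda/\sqrt{1-\kappa}$ and the others be zero, and apply the Benjamini--Yekutieli method once to the full model. Since it controls the usual FDR, it selects at most $2s$ covariates with probability at least $1-2\alpha$. Its threshold is then at least $(1-o(1))\lambda$. Each relevant covariate has $t$ statistic $(1-\eta+o_p(1))\lambda$, so only $o_p(s)$ of them are selected. An estimator supported on the selected set therefore misses the minimax constant by a factor of at least $(1-\kappa)^{-r/2}$. This agrees with the gap between the two versions in the simulation of Zambom and Akritas (2012).

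\subsection{Practical considerations}

\subsubsection{Nonlinear and heteroscedastic models}

Zambom and Akritas (2012) carry out variable selection under the dimension reduction model of Li (1991). To cover such models, let
\begin{equation}\label{nonlin}
Y=\beta'\vX+\sigma\xi,\qquad \xi=h(\vB\vX,\epsilon),\qquad \vX\sim N(0,I),
\end{equation}
where $\vB$ is any $K\times d$ matrix with orthonormal rows and $\epsilon$ is independent of $\vX$. Assume that $K$, $h$ and the law of $\epsilon$ do not change with $n$. Assume also that $(\vB\vX,\xi)$ has a density, mean zero, identity covariance matrix and finite fourth moments. Subject to the density and moment conditions, a centered model $Y=g(\vB\vX)+\tau(\vB\vX)\epsilon$ with fixed $g$ and $\tau$ has this form, with $\beta=E(\vX Y)$. There $\beta_j=0$ whenever $E(Y|\vX)$ does not depend on $X_j$.

\begin{cor}\label{cor:nonlin}
Under (\ref{nonlin}) and (\ref{regime}), the BY rule has $\FDR\to0$, and the upper bound of Theorem \ref{thm:minimax} holds, uniformly in $\vB$.
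\end{cor}

\subsubsection{Scope of the results}

In model (\ref{model}), an intercept amounts to replacing $n$ by $n-1$. The selected set does not depend on the scales of the covariates. Theorem \ref{thm:finite} also covers $d\ge n$ if the covariates are first screened, on an independent sample, to fewer than $n$.

The results have limitations. The factor defined by (\ref{ell}) is very conservative in small samples. The proof of Theorem \ref{thm:fail} gives an extremely small $\gamma_0$, and we have not located the exact boundary in $(\alpha,\kappa)$ between validity and breakdown of the BH rule. All results concern Gaussian covariates and least squares tests, which aim only at the linear part of the regression function. They do not cover elimination driven by the kernel based test of Zambom and Akritas (2012).

\vspace{.6cm}
\appendix
\noindent{\huge\bf Appendix}

\section{Auxiliary Results}

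Let $y,x_1,\ldots,x_d\in\mathbb R^n$ be the data vectors. Let $X_A$ be the matrix with columns $x_j$, $j\in A$, and $P_A$ the projection on its range. A subscript $-A$ removes the columns or coordinates in $A$, and we write $j$ for $\{j\}$. For a model $S$ of size $k$, let $R_S$ be its residual sum of squares, and let $Q_S$ be the mean squared error of $\hb^S$ in predicting a new observation. Let $w_j^S$ be the squared distance from $x_j$ to the span of the other columns of $X_S$. Then
\begin{equation}\label{ls}
(t_j^S)^2=(\hb_j^S)^2\,\frac{w_j^S(n-k)}{R_S},\qquad R_{S\setminus j}-R_S=(\hb_j^S)^2w_j^S .
\end{equation}
We write $R_k,Q_k$ for $R_{S_k},Q_{S_k}$, and ``w.h.p.'' for ``with probability tending to one''. Uniform statements are proved along arbitrary sequences of parameters. We use the elementary bounds
\begin{equation}\label{tail}
p(z)\le e^{-z^2/2},\qquad p(z-u)\le e^{u(z+1)}p(z)\quad(0\le u\le z).
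\end{equation}
Student quantiles exceed normal ones, and $\ell_k\le\sqrt{n-k}$. Hence the BH, BY and CBH rules all satisfy $c_k\ge z_k$, where $z_k=p^{-1}(\alpha k/d)$.

For nonempty $A$, the {\it $A$-protected run} is backward elimination in which the covariates in $A$ are always fitted, but are ignored both in choosing the deletion and in deciding to stop. Denote its models by $S_k^A$, $|A|\le k\le d$, and its selected model by $\hS^A$. It stops at $A$ at the latest.

\begin{lemma}\label{lem:protect}
Let $\cF_A$ be the $\sigma$-field generated by $X_A$ and $(I-P_A)[y,X_{-A}]$. The sets $S_k^A$ and $\hS^A$, and the quantities $R_S$ and $\hb^S_{-A}$ for $S\supset A$, are $\cF_A$-measurable. On $\{A\subset S_k\}$ we have $S_l=S_l^A$ for all $l\ge k$. On $\{A\subset\hS\}$ we have $\hS=\hS^A$.
\end{lemma}
\begin{proof}
By the Frisch--Waugh theorem, $R_S$ and $\hb^S_{-A}$ are obtained by regressing $(I-P_A)y$ on $(I-P_A)X_{S\setminus A}$. By (\ref{ls}), $|t_j^S|$ is a function of $R_S$ and $R_{S\setminus j}$, so it is $\cF_A$-measurable for $j\in S\setminus A$. This gives the first statement.

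As long as the ordinary run deletes no member of $A$, its minimizer is also the minimizer outside $A$, so the two runs agree. If $A\subset\hS$, the minimum outside $A$ equals $T_k<c_k$ for $k>\hk$, and is at least $T_{\hk}\ge c_{\hk}$ for $k=\hk$ (or $\hS=A$). So the runs stop together.
\end{proof}

Let $\Gamma$ be an $n\times m$ matrix of independent standard normals, $2\le m\le n$. Each of the events $s_{\min}(\Gamma)\le\sqrt n-\sqrt m-u$ and $s_{\max}(\Gamma)\ge\sqrt n+\sqrt m+u$ for its extreme singular values has probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001). Also
\[
P\big(s_{\min}(\Gamma)\le u\big)\le\Big(\frac{e\sqrt n\,u}{n-m+1}\Big)^{n-m+1};
\]
see Chen and Dongarra (2005) and Halko, Martinsson and Tropp (2011, Proposition A.3).

\begin{lemma}\label{lem:ell}
Let $\cL$ be the event that, for every nonempty $S$, every linear combination of $Y$ and $X_j$, $j\in S$, has sample sum of squares at least $\ell_{|S|}^2$ times its variance. Then $P(\cL^c)\le\alpha/(d+1)$, and on $\cL$ we have $R_S\ge\ell_{|S|}^2Q_S$. Moreover, if $\delta_k=C_0\{k\log(ed/k)/d\}^{1/2}$ with $C_0=C_0(\alpha)$ large, then under (\ref{regime}), uniformly in $k$,
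\begin{equation}\label{ellbounds}
\ell_k\ge(1-\delta_k/2)\sqrt n,\qquad \ell_k\ge(1-o(1))\,e^{-2}(1-k/n)^2\sqrt n .
\end{equation}
\end{lemma}
\begin{proof}
For $|S|=k$, the whitened data matrix of $(Y,X_j,j\in S)$ is standard normal of size $n\times(k+1)$. Its smallest singular value is below $\ell_k$ with probability at most $1/N_k$, and $\sum_k\binom dk/N_k\le\alpha/(d+1)$. The first bound in (\ref{ellbounds}) follows from $\log N_k\le Ck\log(ed/k)$. The second follows from $\binom dk\le\binom n{n-k}\le\{en/(n-k)\}^{n-k}$.
\end{proof}

Note that $\delta_k$ increases with $k$, that $\delta_1\to0$, and that
\begin{equation}\label{deltasmall}
\sup_d\ \max_{k\le\rho_0d}\ \delta_k\log(ed/k)\to0\quad\mbox{as }\rho_0\to0 .
\end{equation}

From now on $\Sigma=I$, except in the proofs of Theorem \ref{thm:finite} and Part 1 of Theorem \ref{thm:valid}. Without loss of generality $\sigma=1$. Let $x_0$ be the vector of errors, $M=[x_0,x_1,\ldots,x_d]$, and $v^S=(1,\beta-\hb^S)$, with coordinates indexed by $0,\ldots,d$. The residual vector of model $S$ is $Mv^S$, and
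\begin{equation}\label{pyth}
Q_S=\|v^S\|^2\ge1,\qquad \|M(v^{S'}-v^S)\|^2=R_{S'}-R_S\quad(S'\subset S).
\end{equation}
By (\ref{ls}), for $j\in S$ and $|S|=k$,
\begin{equation}\label{tz}
|t_j^S|\le\iota_j^S\big(|\zeta_j^S|+|\theta_j|\big),\qquad\mbox{where}\quad (\iota_j^S)^2=\frac{Q_S\,w_j^S(n-k)}{nR_S}.
\end{equation}
Put $a=(1-\sqrt\kappa)/2$. Let $\cE$ be the event that $\cL$ holds, that all singular values of $M$ lie in $[a\sqrt n,3\sqrt n]$, and that $\big|\|x_j\|/\sqrt n-1\big|\le\delta_1/2$ for $0\le j\le d$. For $C_0$ large, $P(\cE)\to1$. On $\cE$,
\begin{equation}\label{onE}
\max(a^2n,\ell_k^2)\le w_j^S\le\|x_j\|^2,\qquad
\frac1{\iota_j^S}\ge\frac{\ell_k}{(1+\delta_1/2)\sqrt{n-k}}\ge1-\delta_k .
\end{equation}

\begin{lemma}\label{lem:gauss}
The matrix $G_A=(X_A'X_A)^{-1/2}X_A'M_{-A}$ has independent standard normal entries and is independent of $\cF_A$. For every $S\supset A$,
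\begin{equation}\label{repr}
\hb^S_A-\beta_A=(X_A'X_A)^{-1/2}G_A\,v^S_{-A}.
\end{equation}
\end{lemma}
\begin{proof}
The field $\cF_A$ is generated by $X_A$ and $(I-P_A)M_{-A}$. Given $X_A$, the matrix $M_{-A}$ is standard normal, and the rows of $(X_A'X_A)^{-1/2}X_A'$ are an orthonormal basis of the range of $P_A$. This gives the first statement. Relation (\ref{repr}) restates the normal equations $X_A'Mv^S=0$.
\end{proof}

The next lemma uses Theorem \ref{thm:dom}, whose proof needs only Lemmas \ref{lem:protect} and \ref{lem:gauss}.

\begin{lemma}\label{lem:count}
There are constants $D_n\to1$ such that, for all critical values and all nonnegative nondecreasing $f$,
\begin{equation}\label{poisson}
\begin{split}
E\big[I(j\in\hS)f(|\zeta_j|)\big]&\le D_n\,Ef(|Z|),\\
E\exp\Big\{\sum_{j\in\hS}f(|\zeta_j|)\Big\}&\le\exp\big\{D_n\,d\,E(e^{f(|Z|)}-1)\big\}.
\end{split}
\end{equation}
For every $\eta>0$, w.h.p., simultaneously for all $k$ and all $u\ge0$,
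\begin{equation}\label{emp}
\#\{j\in S_k:|\zeta_j^{S_k}|\ge u\}\le d\{p(u)+\eta\},\qquad
\sum_{j\in S_k}(\zeta_j^{S_k})^2\le d\{\psi(k/d)+\eta\}.
\end{equation}
\end{lemma}
\begin{proof}
The density of $U_1$ is a constant, tending to $(2\pi)^{-1/2}$, times $(1-x^2/n)_+^{(n-2)/2}$. Its ratio to the standard normal density is largest at $x^2=2$, where it tends to one. So (\ref{poisson}) follows from Theorem \ref{thm:dom}.

Taking $c_l=\infty$ for $l>k$ and $c_k=0$ gives $\hS=S_k$. Fix $u$, and let $h(x)$ be $I(x\ge u)$ or $(x^2-u^2)_+$. Apply (\ref{poisson}) to $f=\tau h$, with $\tau$ small. Markov's inequality shows that $\sum_{j\in S_k}h(|\zeta_j^{S_k}|)\le d\{Eh(|Z|)+\eta/2\}$, except with probability exponentially small in $d$. This permits a union bound over $k$ and over a finite grid of $u$. The first bound in (\ref{emp}) now follows by monotonicity in $u$. For the second, use $x^2\le u^2+(x^2-u^2)_+$ and
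\begin{equation}\label{psi}
\psi(\rho)=\inf_{u\ge0}\{\rho u^2+E(Z^2-u^2)_+\}.
\end{equation}
Since $\psi$ is continuous, a finite grid attains this infimum within $\eta/2$ uniformly on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:path}
Let $Z_j=x_j'x_0/\|x_j\|$. Let $\Lambda_j$ be the maximum of $\big|\,\|x_j\|(\hb_j^S-\beta_j)-Z_j\big|$ over the models $S$ of the $j$-protected run with $R_S\le4n$, or zero if there are none.
\begin{enumerate}
\item $E[\Lambda_j^2I(\cE)\,|\,Z_j]\le C$, where $C$ depends only on $\kappa$.
\item W.h.p., for all $k$ and all $j\in S_k$, the coefficients $\hb_j^{S_k}$ and $\hb_j^{S_d}$ have the same sign.
\end{enumerate}
\end{lemma}
\begin{proof}
The event $\cE_j=\{s_{\min}((I-P_j)M_{-j})\ge a\sqrt n\}$ belongs to $\cF_j$ and contains $\cE$. If $j\in S$, then $Mv^S=(I-P_j)M_{-j}v^S_{-j}$. So on $\cE_j$, (\ref{pyth}) gives, for $j\in S'\subset S$,
\begin{equation}\label{incr}
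\|v_{-j}^S\|^2\le\frac{R_S}{a^2n},\qquad \|v_{-j}^{S'}-v_{-j}^S\|^2\le\frac{R_{S'}-R_S}{a^2n}.
\end{equation}
The entry of $G_j$ with index 0 is $Z_j$. By (\ref{repr}), $\|x_j\|(\hb_j^S-\beta_j)-Z_j$ is the inner product of the other entries of $G_j$ with those of $v^S_{-j}$. Given $\cF_j$ and $Z_j$, it is a centered Gaussian process along the protected run. By (\ref{incr}), its variances and those of its increments are at most the corresponding ones for Brownian motion at the times $R_S/(a^2n)\le4/a^2$. The Sudakov--Fernique inequality and Gaussian concentration give Part 1.

For Part 2, apply a Gaussian tail bound to (\ref{repr}) for each of the at most $d^2$ steps of the $d$ protected runs. By (\ref{incr}) and Lemma \ref{lem:protect}, w.h.p., for all $k$ and $j\in S_{k-1}$,
\[
(\hb_j^{S_{k-1}}-\hb_j^{S_k})^2\le\frac{6\log n}{\|x_j\|^2}\cdot\frac{R_{k-1}-R_k}{a^2n}.
\]
The deleted covariate gives the smallest increase in the residual sum of squares, so $R_{k-1}-R_k\le(\hb_j^{S_k})^2\|x_j\|^2$. Each step therefore changes a surviving coefficient by a fraction $o(1)$ of its size.
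\end{proof}

\section{Proofs of Theorems}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:finite}}]
Fix $j$. Subtract from $Y$ and from each $X_i$, $i\ne j$, its population regression on $X_j$, and let $\tilde M$ be the resulting data matrix. It is independent of $x_j$, and its rows are iid $N(0,\tilde\Sigma)$ for a nonsingular $\tilde\Sigma$. Also $(I-P_j)\tilde M=(I-P_j)[y,X_{-j}]$. Hence $g=\tilde M'x_j/\|x_j\|$ is $N(0,\tilde\Sigma)$ and independent of $\cF_j$.

Let $S=\hS^j$, $k_j=|S|$, $\omega=(1,-\hb^S_{-j})$ and $\tau_j^2=\omega'\tilde\Sigma\omega$. These are $\cF_j$-measurable by Lemma \ref{lem:protect}. Thus $W_j=g'\omega/\tau_j$ is standard normal and independent of $k_j$. Since $\tau_j^2$ is the variance of the prediction error of $\hb^S$ given $X_j$, we have $\tau_j^2\le Q_S$.

On $\{j\in\hS\}$ we have $\hS=S$, and the normal equation for $j$ reads
\[
\hb_j=\frac{x_j'(y-X_{-j}\hb_{-j})}{\|x_j\|^2}=b_j+\frac{\tau_jW_j}{\|x_j\|}.
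\]
If $j$ is a false discovery, then $|\hb_j|\le|\hb_j-b_j|$. Using (\ref{ls}) and $w_j^S\le\|x_j\|^2$, we get on $\cL$
\[
c_{k_j}\le|t_j^S|\le|W_j|\Big\{\frac{(n-k_j)Q_S}{R_S}\Big\}^{1/2}\le|W_j|\frac{\sqrt{n-k_j}}{\ell_{k_j}} .
\]
It follows that
\[
\FDP\;I(\hk\le k^*)\le I(\cL^c)+\sum_{j=1}^d\frac{I(k_j\le k^*)}{k_j}\;I\Big(|W_j|\ge\frac{c_{k_j}\ell_{k_j}}{\sqrt{n-k_j}}\Big).
\]
Taking expectations, conditionally on $k_j$ in the $j$th term, gives (\ref{master}). For the CBH rule and $k^*=d$, the right side of (\ref{master}) is $\alpha/(d+1)+\alpha d/(d+1)=\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:dom}}]
Let $m=|A|$ and $S=\hS^A$. By Lemmas \ref{lem:protect} and \ref{lem:gauss}, $W=G_Av^S_{-A}/\|v^S_{-A}\|$ is $N(0,I_m)$ and independent of $X_A$. The vector $h=(X_A'X_A)^{-1/2}W$ is spherically symmetric. As for Hotelling's statistic, $\|h\|^2$ is distributed as a ratio $\chi_m^2/\chi^2_{n-m+1}$ of independent variables. By (\ref{repr}),
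\[
\zeta_A^S=\sqrt n\,h/(1+\|h\|^2)^{1/2},
\]
which therefore has the law of $U_A$. Since $\hS=S$ on $\{A\subset\hS\}$, (\ref{dom1}) follows.

Next write
\[
\exp\Big\{\sum_{j\in\hS}f(|\zeta_j|)\Big\}=\sum_AI(A\subset\hS)\prod_{j\in A}\big(e^{f(|\zeta_j|)}-1\big).
\]
By (\ref{dom1}), its expectation is at most $E\prod_{j=1}^de^{f(|U_j|)}$. It remains to use the well known negative dependence of the $|U_j|$. The vector $U_{-1}$ is $(n-U_1^2)^{1/2}$ times an independent unit vector, so $E[\prod_{j=2}^de^{f(|U_j|)}\,|\,U_1]$ is nonincreasing in $|U_1|$. Chebyshev's association inequality then splits off the factor $Ee^{f(|U_1|)}$. Repeating this gives (\ref{dom2}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:valid}}]
Let $\tilde\alpha=\alpha$ for the BH rule and $\tilde\alpha=\alpha/H_d$ for the BY rule, so that $c_k\ge p^{-1}(\tilde\alpha k/d)$. By (\ref{tail}) and $z(z+1)\le2z^2+1$, we have $p((1-\delta)z)\le e^\delta p(z)^{1-4\delta}$ for $0\le\delta\le1$. Take $\rho_0$ so small that $\delta_k\le1/8$ for $k\le\rho_0d$. Then (\ref{ellbounds}) gives
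\begin{equation}\label{smallk}
\frac dk\;p\Big(\frac{c_k\ell_k}{\sqrt{n-k}}\Big)\le e^{\delta_k}(d/k)^{4\delta_k}\,\tilde\alpha^{1-4\delta_k},\qquad k\le\rho_0d .
\end{equation}

\noindent{\bf Part 1: BY rule.} By (\ref{deltasmall}), the right side of (\ref{smallk}) is at most $C\tilde\alpha^{1/2}\to0$. For $k>\rho_0d$, the left side is at most $p(\ell_kp^{-1}(\tilde\alpha)/\sqrt n)/\rho_0$. This tends to zero uniformly, by the second bound in (\ref{ellbounds}). Now apply (\ref{master}) with $k^*=d$.

\medskip
\noindent{\bf Part 2: BH rule.} Lemma \ref{lem:nostop} shows that $P(\hk>\rho_0d)\to0$ for every $\rho_0>0$. Apply (\ref{master}) with $k^*=\lfloor\rho_0d\rfloor$, and then let $\rho_0\to0$. By (\ref{smallk}) and (\ref{deltasmall}), $\limsup\FDR\le\alpha$.

Finally, $\iota_\kappa(\rho)\le1/(1-\psi(\rho))$, and $\psi(\rho)\{p^{-1}(\rho)\}^2\to0$ as $\rho\to0$. By (\ref{tail}), the ratio defining $\alpha_*(\kappa)$ is at least $1/2$ for $\rho\le\rho_1$, where $\rho_1>0$ does not depend on $\kappa$. For $\rho_1\le\rho<1$ we have $\iota_\kappa(\rho)p^{-1}(\rho)\le e^2p^{-1}(\rho)/(1-\rho)$, which is bounded. At $\rho=1$ the ratio is one. Hence $\inf_\kappa\alpha_*(\kappa)>0$.
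\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fail}}]
\mbox{}

\noindent{\bf Part 1: Nearly saturated models.} Define $L$ by $L^{4-c^2}=4000$, and take $\gamma$ small, depending on $L$. Put $k_0=\lceil(1-\sqrt\gamma)n\rceil$ and $k_1=\lceil(1-L\sqrt\gamma)n\rceil$. All the following bounds hold w.h.p.

Since $\beta=0$, we have $1/Q_k=1-n^{-1}\sum_{j\in S_k}(\zeta_j^{S_k})^2$. So (\ref{emp}) gives $Q_k\le2/\gamma$ for all $k$. For $k\ge k_0$ we have $k/d\ge1-\sqrt\gamma>p(2\sqrt\gamma)$. By (\ref{emp}) again, some $j\in S_k$ has $|\zeta_j^{S_k}|\le2\sqrt\gamma$. By Lemma \ref{lem:w}, $w_j^{S_k}\le2\sqrt\gamma\,n$. Therefore
\[
R_{k-1}-R_k\le(\zeta_j^{S_k})^2Q_kw_j^{S_k}/n\le16\sqrt\gamma,\qquad k\ge k_0 .
\]
As $R_d\le2\gamma n$ and $d-k_0\le\sqrt\gamma\,n$, we obtain $R_{k_0}\le18\gamma n$.

On the other hand, Lemma \ref{lem:Q} gives $Q_{k_1}\ge1/(4\gamma)$. By Lemma \ref{lem:ell},
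\[
R_{k_1}\ge\ell_{k_1}^2Q_{k_1}\ge L^4\gamma n/220 .
\]
Thus $R_{k_1}/R_{k_0}\ge L^4/3960$. If $T_k\le c$ for all $k_1<k\le k_0$, then (\ref{ls}) gives
\[
\frac{R_{k_1}}{R_{k_0}}=\prod_{k_1<k\le k_0}\Big(1+\frac{T_k^2}{n-k}\Big)\le L^{c^2}+o(1)=\frac{L^4}{4000}+o(1),
\]
a contradiction. This proves the first statement.

If $\alpha>p(2)$, choose $c<2$ with $p(c)<\alpha$, and then $\gamma$ so small that $p(c)<\alpha(1-L\sqrt\gamma)$. For large $n$ the BH rule has $c_k<c$ for all $k\ge k_1$. So w.h.p.\ $\hk\ge k_1$, and all discoveries are false.

\medskip
\noindent{\bf Part 2: Resetting rule.} By (\ref{tquant}) below, $\max_kc_k=O(\sqrt{\log\log d})$. Put $u=\sqrt{\log d}$. The variables $x_j'x_0/\|x_0\|$ are iid standard normal, and on $\cE$ we have $\|x_0\|/\|x_j\|\ge1-\delta_1$. Since $\delta_1u^2\to0$ and $dp(u)\to\infty$, w.h.p.\ at least $dp(u)/2$ indices have $|Z_j|\ge u$. By Lemma \ref{lem:path},
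\[
E\big[I(\cE)\,\#\{j:|Z_j|\ge u,\ \Lambda_j\ge u/2\}\big]\le4Cdp(u)/u^2 .
\]
So w.h.p.\ some $j$ has $|Z_j|-\Lambda_j\ge u/2$. On $\cE$ all models have $R_S\le\|x_0\|^2\le4n$. By (\ref{ls}) and (\ref{onE}), $|t_j^{S_k}|$ is then at least a constant multiple of $u$ whenever $j\in S_k$. This exceeds every $c_k$, so the procedure stops before $j$ is deleted. Hence $\FDP=1$ w.h.p.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:minimax}}]
It suffices to take $\eta\le1/8$ and to prove both parts with $C\eta$ in place of $\eta$. Here $C$ denotes constants that do not depend on $\eta$.

\medskip
\noindent{\bf Part 1: Upper bound.} For $\theta\in\Theta_r(s)$ we have $\sum_j\min(\theta_j^2,\lambda^2)\le s\lambda^2=o(d)$, so (\ref{sparse}) holds. Let
\[
J=\{j:|\theta_j|>(1-\eta)\lambda\},\qquad J'=\{j:|\theta_j|>\lambda^{-2}\}.
\]
Then $|J|\le2s$ and $|J'|\le s\lambda^6$. Fix $\rho_0$ small, depending on $\eta$. By Lemma \ref{lem:nostop} we may work on $\cE\cap\{\hk\le\rho_0d\}$.

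\medskip
\noindent{\it Step 1: the number of selections outside $J$.} By (\ref{tz}) and (\ref{onE}),
\begin{equation}\label{surv}
|\zeta_j|+|\theta_j|\ge(1-\delta_{\hk})z_{\hk},\qquad j\in\hS .
\end{equation}
For $\eta s\le k\le\rho_0d$, put $u_k=(1-\delta_k)z_k-\lambda^{-2}$. In this range $z_k\le2\lambda$. By (\ref{tail}) and (\ref{deltasmall}), $p(u_k)\le(\alpha+\eta)k/d$ for large $n$. Apply (\ref{poisson}) with $f(x)=\tau I(x\ge u_k)$ and $\tau$ small. This gives
\[
P\big(\#\{j\in\hS:|\zeta_j|\ge u_k\}\ge(\alpha+2\eta)k\big)\le e^{-c_\eta k}
\]
for some $c_\eta>0$. The sum of these bounds over $k\ge\eta s$ tends to zero. Hence, w.h.p.,
\[
|\hS\setminus J'|\le(\alpha+2\eta)\hk+\eta s,
\]
the inequality being trivial if $\hk<\eta s$. In particular $\hk\le s\lambda^7$, so the right side of (\ref{surv}) is at least $(1-o(1))\lambda$. A selected index in $J'\setminus J$ must then have $|\zeta_j|\ge\eta\lambda/2$. By (\ref{poisson}), the expected number of selected indices in $J'$ with this property is at most $D_ns\lambda^6p(\eta\lambda/2)=o(s)$. Therefore $|\hS\setminus J|\le(\alpha+2\eta)\hk+2\eta s$ w.h.p. Since $\alpha\le1/2$, this yields
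\begin{equation}\label{balance}
|\hS\setminus J|\le|\hS\cap J|+C\eta s .
\end{equation}

\medskip
\noindent{\it Step 2: the deleted coefficients.} By Lemma \ref{lem:path}, $\sum_{j\in J}(Z_j^2+\Lambda_j^2)\le s\lambda$ w.h.p., and we assume this. Suppose that $j$ is deleted from $S_k$, where $k>\hk$ and $R_k\le(1+\eta)n$. Then $|t_j^{S_k}|<c_k$, that is,
\[
\sqrt n\,|\hb_j^{S_k}|<c_k\Big\{\frac{nR_k}{w_j^{S_k}(n-k)}\Big\}^{1/2}.
\]
By (\ref{onE}) and (\ref{ellbounds}), the last factor is bounded, and is at most $1+\eta$ if $k\le\rho_0d$. Also $\sqrt n\,|\hb_j^{S_k}-\beta_j|\le(|Z_j|+\Lambda_j)/a$. By Lemma \ref{lem:crit},
\begin{equation}\label{deleted}
|\theta_j|\le(1+\eta)^2\lambda+\Delta_j,\qquad \Delta_j=4\sqrt{\log_+(s/k)}+(|Z_j|+\Lambda_j)/a .
\end{equation}

We show by downward induction that $R_k\le(1+\eta)n$ for all $k\ge\hk$. This holds for $k=d$, because $R_d\le\|x_0\|^2$. Suppose that it holds down to some $k>\hk$. Then (\ref{deleted}) applies to every $j\in J\setminus S_{k-1}$. These indices are deleted at distinct stages, and $\sum_l\log_+(s/l)\le s$. So their $\Delta_j^2$ sum to at most $Cs\lambda$. It follows that $\sum_{j\notin S_{k-1}}\theta_j^2\le Cs\lambda^2=o(n)$, and
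\[
R_{k-1}^{1/2}\le\Big\|x_0+\sum_{j\notin S_{k-1}}\beta_jx_j\Big\|\le\|x_0\|+3(Cs\lambda^2)^{1/2}=(1+o(1))\sqrt n .
\]
This bound does not depend on $k$, so the induction is complete for large $n$.

Thus (\ref{deleted}) holds for all $j\in J\setminus\hS$. If $\Delta_j\le\eta\lambda$, then $|\theta_j|\le(1+\eta)^3\lambda$. Otherwise $|\theta_j|^r\le C_\eta\lambda^{r-2}\Delta_j^2$. We conclude that
\begin{equation}\label{missed}
\sum_{j\in J\setminus\hS}|\theta_j|^r\le(1+\eta)^{3r}|J\setminus\hS|\lambda^r+o(s\lambda^r),\qquad \sum_{j\notin\hS}\theta_j^2=o(n).
\end{equation}

\medskip
\noindent{\it Step 3: the selected coefficients.} By (\ref{poisson}) and $E(Z^2-\lambda^2)_+\le2e^{-\lambda^2/2}=2s/d$,
\[
\sum_{j\in\hS\cap J}|\zeta_j|^r=O_p(s),\qquad \sum_{j\in\hS}(\zeta_j^2-\lambda^2)_+=O_p(s).
\]
Since $|x|^r\le\lambda^r+\lambda^{r-2}(x^2-\lambda^2)_+$, it follows that
\begin{equation}\label{selected}
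\sum_{j\in\hS}|\zeta_j|^r\le|\hS\setminus J|\lambda^r+o_p(s\lambda^r).
\end{equation}
By (\ref{balance}), $\hk\le Cs$, so also $\sum_{j\in\hS}\zeta_j^2=o_p(n)$. The identity
\[
Q_{\hS}=1+\frac1n\sum_{j\notin\hS}\theta_j^2+\frac{Q_{\hS}}n\sum_{j\in\hS}\zeta_j^2
\]
and (\ref{missed}) then give $Q_{\hS}=1+o_p(1)$. Now $\hat\theta_j-\theta_j=Q_{\hS}^{1/2}\zeta_j$. Combining (\ref{balance}), (\ref{missed}) and (\ref{selected}), we have w.h.p.
\[
\sum_j|\hat\theta_j-\theta_j|^r\le|J|\lambda^r+\sum_{j\notin J}|\theta_j|^r+C\eta s\lambda^r\le\{(1-\eta)^{-r}+C\eta\}\,s\lambda^r .
\]

\medskip
\noindent{\bf Part 2: Lower bound.} We use the customary prior with spikes just below $\lambda$. Let $A$ be a uniformly distributed set of size $s$. Let $\mathbb P_A$ be the law of the data when $\theta_j=\mu I(j\in A)$, with $\mu=(1-\eta)\lambda$. Given an estimator, put $\tilde A=\{j:|\tilde\theta_j|>\eta\mu\}$. If the loss is at most $(1-\eta)^{r+1}s\mu^r$, then
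\[
|\tilde A\cap A|\ge\eta s,\qquad |\tilde A|\le(1+\eta^{-r})s .
\]
Replace $\tilde A$ by the empty set when the second inequality fails. It suffices to show that $E|\tilde A\cap A|=o(s)$, uniformly over estimators.

For $j\in A$, the log-likelihood ratio of $\mathbb P_A$ to $\mathbb P_{A\setminus j}$ is, under $\mathbb P_A$,
\[
\mu x_j'x_0/\sqrt n+\mu^2\|x_j\|^2/(2n)=\{(1-\eta)^2+o_p(1)\}\log(d/s).
\]
Hence $\mathbb P_A(j\in\tilde A)\le(d/s)^{1-\eta}\,\mathbb P_{A\setminus j}(j\in\tilde A)+o(1)$. Let $j$ be uniform in $A$. Given $A\setminus j$, it is uniform on the other $d-s+1$ indices. So the average of $\mathbb P_{A\setminus j}(j\in\tilde A)$ is at most $(1+\eta^{-r})s/(d-s+1)$. Thus $E|\tilde A\cap A|/s\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:nonlin}}]
Let $x_0$ now be the vector of the $\xi$ values. We still have $b_j=\beta_j$, and the $\FDP$ and the loss are functions of $M'M$ and the parameters. Both conclusions say that certain events have probability tending to zero. So it suffices to show that the law of $M'M$ is contiguous to its law under (\ref{model}).

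Rotate the covariates so that the first $K$ of them are $\vB\vX$. Let $V$ be the data matrix of $(\vB\vX,\xi)$. The other columns are standard normal and independent of $V$. By rotation invariance, the conditional law of $M'M$ given $V$ depends only on $V'V$, and is the same in the two models.

In each model, $V'V$ is a sum of iid matrices with mean $I$, whose distinct entries have a finite nonsingular covariance matrix. The sum has a density once $n\ge K+1$. Under these conditions the central limit theorem holds in total variation (Prokhorov's theorem; for the multivariate case see Bally and Caramellino, 2016). Thus $(V'V-nI)/\sqrt n$ converges in total variation to a nondegenerate normal law in each model. The two limits are equivalent measures, and contiguity follows.
\end{proof}

\section{Some Detailed Derivations}

\begin{lemma}\label{lem:w}
We have $\max_k\max_{j\in S_k}w_j^{S_k}/(n-k)\le1+o_p(1)$.
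\end{lemma}
\begin{proof}
We first show that, uniformly over all subsets $T$ of the covariates,
\begin{equation}\label{trace}
\tr\{(X_T'X_T)^{-1}\}=\frac{|T|}{n-|T|}+o_p(1).
\end{equation}
Let $F(X_T)=\sum_i\max(s_i,a\sqrt n)^{-2}$, where the $s_i$ are the singular values of $X_T$. On $\cE$ it equals the trace. For fixed $T$, the trace is a sum of $|T|$ inverse $\chi^2_{n-|T|+1}$ variables, so it is within $O(n^{-1/2})$ of $|T|/(n-|T|)$ in $L^1$. Hence the median of $F(X_T)$ is $|T|/(n-|T|)+o(1)$, uniformly in $T$. By Mirsky's inequality, $F$ is Lipschitz in the Frobenius norm with constant $2/(a^3n)$. By Gaussian concentration, a fixed deviation from the median has probability exponentially small in $n^2$. A union bound over the $2^d$ subsets gives (\ref{trace}).

Now let $S=S_k^j$, $T=S\setminus j$ and $\Omega=\{X_T'(I-P_j)X_T\}^{-1}$. Let $g$ consist of the entries of $G_j$ indexed by $T$. Block inversion of $X_S'X_S$ gives
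\[
w_j^S=\|x_j\|^2/(1+g'\Omega g).
\]
The matrix $\Omega$ is $\cF_j$-measurable. On the event $\cE_j$ from the proof of Lemma \ref{lem:path}, $\tr(\Omega^2)\le1/(a^4n)$. Lemma 1 of Laurent and Massart (2000) gives
\[
P(g'\Omega g\le\tr\,\Omega-\eta\,|\,\cF_j)\le\exp\{-\eta^2/(4\tr(\Omega^2))\},
\]
which permits a union bound over $j$ and $k$. Since $\tr\,\Omega\ge\tr\{(X_T'X_T)^{-1}\}$, we get $1+g'\Omega g\ge n/(n-k+1)-o_p(1)$ uniformly. The result follows from Lemma \ref{lem:protect}.
\end{proof}

\begin{lemma}\label{lem:gordon}
Under (\ref{sparse}), $\{R_k/(nQ_k)\}^{1/2}\ge1-\kappa\psi(k/d)-o_p(1)$ uniformly in $k$.
\end{lemma}
\begin{proof}
Fix $\eta>0$. Let $J_0=\{0\}\cup\{j:|\theta_j|>1\}$ and $\omega_n^2=n^{-1}\sum_{j\notin J_0}\theta_j^2$. By (\ref{sparse}), $|J_0|=o(n)$ and $\omega_n\to0$. Let ${\cal K}_k$ be the set of unit vectors that are sums of three parts:
\begin{itemize}
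\item a vector supported on $k$ of the coordinates $1,\ldots,d$, with squared norm at most $(d/n)\{\psi(k/d)+\eta\}$;
\item a vector supported on $J_0$, with norm at most one;
\item a vector with norm at most $\omega_n$.
\end{itemize}
This set is deterministic. By (\ref{emp}), w.h.p.\ $v^{S_k}/\|v^{S_k}\|\in{\cal K}_k$ for every $k$.

Let $h$ be a standard normal vector. By (\ref{psi}), the expected sum of the $k$ largest of $h_1^2,\ldots,h_d^2$ is at most $d\psi(k/d)$. Hence
\[
E\sup_{v\in{\cal K}_k}h'v\le\sqrt n\,\{\kappa\psi(k/d)+\eta+o(1)\}.
\]
Gordon's (1988) inequality, combined with Gaussian concentration, states that
\[
\min_{v\in{\cal K}_k}\|Mv\|\ge\sqrt{n-1}-E\sup_{v\in{\cal K}_k}h'v-u
\]
with probability at least $1-e^{-u^2/2}$. Take $u=\eta\sqrt n$ and a union bound over $k$.
\end{proof}

\begin{lemma}\label{lem:nostop}
Under (\ref{sparse}), $\hk/d\to0$ in probability for the CBH rule, the BY rule, and the BH rule with $\alpha<\alpha_*(\kappa)$.
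\end{lemma}
\begin{proof}
Consider first the BH rule. Lemmas \ref{lem:ell}, \ref{lem:w} and \ref{lem:gordon} give $\iota_j^{S_k}\le\iota_\kappa(k/d)+o_p(1)$, uniformly in $k$ and $j\in S_k$. Fix $\rho_0>0$, and suppose that $\rho=\hk/d\ge\rho_0$. By (\ref{tz}), every $j\in\hS$ satisfies
\[
|\zeta_j|+|\theta_j|\ge p^{-1}(\alpha\rho)/\iota_\kappa(\rho)-o_p(1).
\]
By (\ref{sparse}), only $o(d)$ of the $|\theta_j|$ exceed any fixed positive number. So (\ref{emp}) yields
\[
\rho\le p\big(p^{-1}(\alpha\rho)/\iota_\kappa(\rho)\big)+o_p(1).
\]
Since $\alpha<\alpha_*(\kappa)$, the first term on the right is strictly less than $\rho$. By continuity the gap is bounded away from zero on $[\rho_0,1]$. Hence $P(\hk\ge\rho_0d)\to0$.

For the BY rule, the critical values eventually exceed those of the BH rule at any fixed level, so the same argument applies. For the CBH rule, (\ref{onE}) gives $c_k/\iota_j^{S_k}\ge(1-o(1))z_k$. The argument then applies with $\iota_\kappa$ replaced by one.
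\end{proof}

\begin{lemma}\label{lem:crit}
Under the conditions of Part 1 of Theorem \ref{thm:minimax}, let $0<\eta\le1/8$. For all small $\rho_0$ we have $\max_{k>\rho_0d}c_k=o(\lambda)$ and, for large $n$,
\[
c_k\le(1+\eta)\lambda+2\sqrt{\log_+(s/k)},\qquad k\le\rho_0d .
\]
\end{lemma}
\begin{proof}
The variable $t_m/(t_m^2+m)^{1/2}$ is a coordinate of a uniform unit vector in $\mathbb R^{m+1}$. It exceeds $u$ in absolute value with probability at most $2e^{-(m+1)u^2/2}$ (Ball, 1997, Lemma 2.2). Hence, if $P(|t_{n-k}|\ge c)=\alpha'$ and $\log(1/\alpha')=o(n)$, then
\begin{equation}\label{tquant}
c^2\le(1+o(1))\,2\log(2/\alpha').
\end{equation}
Use this for the BH and BY rules, and use (\ref{tail}) and (\ref{ellbounds}) for the CBH rule. In each case $c_k\le\chi_k\{2\log(d/k)+o(\lambda^2)\}^{1/2}$, where the factors $\chi_k$ are bounded and are at most $1+\eta/2$ for $k\le\rho_0d$. Finally, $\{2\log(d/k)\}^{1/2}\le\lambda+\{2\log_+(s/k)\}^{1/2}$.
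\end{proof}

\begin{lemma}\label{lem:Q}
Let $\beta=0$ and $L>1$. Put $\gamma=1-\kappa$, $\nu=L\sqrt\gamma$ and $k_1=\lceil(1-\nu)n\rceil$. If $\gamma$ is small enough, depending on $L$, then $Q_{k_1}\ge1/(4\gamma)$ w.h.p.
\end{lemma}
\begin{proof}
The vectors $v^{S_d}$ and $v^{S_{k_1}}$ are almost surely linearly independent: both have coordinate 0 equal to one, and only the second vanishes at the deleted indices. Let $(f,g)$ be their Gram--Schmidt orthonormalization. Then
\begin{equation}\label{angle}
f=Q_d^{-1/2}v^{S_d},\qquad Q_{k_1}^{-1/2}v^{S_{k_1}}=f\cos\phi+g\sin\phi
\end{equation}
for some $\phi\in(0,\pi)$. Let $\mu_n$ be the measure on $\mathbb R^2$ with mass $1/d$ at each point $\sqrt n(f_j,g_j)$, $j\in S_{k_1}$. Its total mass is at least $1-\nu$. Let $\mu$ be the standard normal law on $\mathbb R^2$. We claim that, for each closed set $\cC$,
\begin{equation}\label{twodim}
\mu_n(\cC)\le\mu(\cC)+o_p(1).
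\end{equation}

To prove this, fix $m$ and a set $A$ of size $m$. Let $V$ have columns $v^{S_d}$ and $v^{S^A_{k_1}}$, and let $V_{-A}=O\Gamma$ be the QR decomposition, which is $\cF_A$-measurable. By (\ref{repr}), the rows of $V\Gamma^{-1}$ indexed by $A$ form the matrix
\[
H=-(X_A'X_A)^{-1/2}G_AO,
\]
and the other rows form $O$. By Lemma \ref{lem:gauss}, $\sqrt nH$ converges in law to an $m\times2$ standard normal matrix. The Gram matrix $I+H'H$ of $V\Gamma^{-1}$ therefore tends to $I$. So the rows indexed by $A$ of its Gram--Schmidt orthonormalization, multiplied by $\sqrt n$, have the same limit. On $\{A\subset S_{k_1}\}$ this orthonormalization is $(f,g)$. Exchangeability of the covariates and the portmanteau theorem give $\limsup E\{\mu_n(\cC)^m\}\le\mu(\cC)^m$. Since $m$ is arbitrary, Markov's inequality proves (\ref{twodim}).

By Part 2 of Lemma \ref{lem:path}, w.h.p.\ $\mu_n$ is carried by
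\[
\cC_\phi=\{u\in\mathbb R^2:\ u_1(u_1\cos\phi+u_2\sin\phi)\ge0\}.
\]
These sets decrease as $\phi$ increases, and $\mu(\cC_\phi)=1-\phi/\pi$. Since $\mu(\cC_{4\nu})<1-\nu$, (\ref{twodim}) shows that $\phi\le4\nu$ w.h.p.

Next, (\ref{twodim}) gives $\mu_n(u_2^2>x)\ge P(Z^2>x)-\nu-o_p(1)$ for each $x$. Integrating over $0\le x\le\nu^{-1/2}$, we get $\int u_2^2\,d\mu_n\ge1-2\sqrt\nu-o_p(1)$ for small $\nu$. Since $g$ is a unit vector, w.h.p.
\[
g_0^2\le1-\frac dn\int u_2^2\,d\mu_n\le\gamma+2\sqrt\nu+o_p(1)\le4\sqrt\nu .
\]
Finally, $Q_d-1$ is distributed as $\chi_d^2/\chi^2_{n-d+1}$, so $f_0=Q_d^{-1/2}=\sqrt\gamma+o_p(1)$. Coordinate 0 of (\ref{angle}) now gives
\[
Q_{k_1}^{-1/2}\le\sqrt\gamma+8\nu^{5/4}+o_p(1)=\sqrt\gamma\,\big(1+8L^{5/4}\gamma^{1/8}\big)+o_p(1).
\]
For small $\gamma$ this is less than $2\sqrt\gamma$ w.h.p.
\end{proof}

\end{document}
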